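# Differential Dynamic Programming Finds Local Feedback Nash Equilibria to Second Order in Analytic Games with Small Pairwise Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedback Nash conditions of a nonlinear general-sum game with $T$ stages involve derivatives of order $T$. Differential dynamic programming (DDP) keeps only two. This paper bounds the resulting error for analytic games with bounded total interaction and a uniformly solvable Riccati recursion. Suppose that, along some trajectory, no single input has a marginal effect larger than $\epsilon$ on any player's cost per unit time. If $\epsilon$ is below a threshold, then an exact local feedback Nash equilibrium exists nearby, DDP converges locally, and its limit is within $O(\epsilon^2)$ of that equilibrium. On a bounded time horizon, the threshold and the constants do not depend on the number of players, the state dimension or the number of stages. Under further stability and smallness conditions they do not depend on the horizon either. The externalities may be large in aggregate. For a large population of $N$ heterogeneous agents with analytic mean-field interactions, stable private dynamics and a strongly monotone Jacobian at an open-loop equilibrium, the error is $O(N^{-2})$ uniformly over all horizons. Examples show that the orders are sharp and that bounds on finitely many derivatives cannot replace analyticity.

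## I. INTRODUCTION

A dynamic game describes several agents who steer one system toward different goals. When they observe the state, the standard solution is the feedback Nash equilibrium. Its Bellman recursion is out of reach in high dimension, so practical solvers expand it around a trajectory. Di and Lamperski [1] obtained such a solver by extending differential dynamic programming (DDP) to general-sum games. The basic questions are whether it converges and how close its limit is to an equilibrium.

Theorem 1 of [1] states that DDP converges quadratically to a strict, nondegenerate open-loop equilibrium. The proof uses that each player's cost is stationary in all inputs at that point. It is stationary only in the player's own inputs, and Section V gives a counterexample to the statement. We call the remaining derivatives *externalities*. They also make the exact Bellman recursion consume one derivative at every stage, which is why the truncation error is hard to control.

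This paper answers both questions for analytic games with bounded total interaction and a uniformly solvable Riccati recursion, when the largest pairwise externality $\epsilon$ is small. There is an exact local feedback equilibrium, with trajectory $z^F$, and a DDP step from a nearby trajectory $\bar z$ gives a trajectory $z^+$ with

$$\|z^+-z^F\|_\infty\le C\big(\|\bar z-z^F\|_\infty^2+\epsilon^2\big).$$

So DDP approaches the *feedback* equilibrium quadratically until the error is of order $\epsilon^2$. The open-loop equilibrium can be at distance of order $\epsilon$.

The main work is in making this estimate uniform. On a bounded time horizon, $C$ is independent of the numbers of players and stages. Under additional conditions on the linearized game it is independent of the horizon as well. Moreover, $\epsilon$ is a maximum over pairs, not a sum. The result therefore covers strongly coupled populations in which each of $N$ agents affects each other agent by $1/N$.

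### A. Related Work

Murray and Yakowitz [3] proved quadratic convergence of single-agent DDP by comparing it with Newton's method. Both [1] and its sequel [2] follow that plan. The sequel also bounds what a player gains from a small deviation, which does not locate an exact equilibrium. The difference between open-loop and feedback equilibria goes back to Starr and Ho [4].

The iterative linear-quadratic method [5] resembles DDP but omits second derivatives of the dynamics. Laine et al. [6] identified the need for derivatives of order $T$ and defined quasi-equilibria by dropping the higher ones. They bound a policy gradient error in terms of second derivatives of later policies, and they describe the effect on the solution as difficult or potentially impossible to bound. Conditional error and convergence results for hierarchical games appear in [7], [8]. The hypotheses below involve only the problem data and one linear-quadratic game.

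Open-loop and feedback equilibria with many players are compared in [9]. Quantitative results for monotone games with nondegenerate noise are given in [10], [11]. In particular, Cirant, Jackson and Redaelli [11] treat the feedback equations as a perturbation of the open-loop equations, an idea that we use in Theorem 2. Those results compare the equilibria to first order, while we show that DDP captures the first-order difference. We also work without noise, where the continuous-time equations are generally ill posed [12].

The proof borrows three tools: the shrinking radius of the Cauchy–Kovalevskaya theorem [13], the $L^1$–$L^\infty$ norm of constructive field theory [14], and the exponential weights of Combes and Thomas [15].

### B. Paper Outline

Section II states the problem and Section III describes the algorithm. Section IV gives the theorems and the main argument. Section V contains examples and Section VI concludes. The remaining proofs are in the appendix.

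## II. NONLINEAR DYNAMIC GAME PROBLEM

This section defines the game, the equilibrium, the externality and the norms.

**Problem 1 (Nonlinear dynamic game).** *Player $n\in\{1,\dots,N\}$ minimizes*

$$J_n=h\sum_{k=0}^{T-1}c_{n,k}(x_k,u_k)+g_n(x_T)\quad\text{subject to}\quad x_{k+1}=x_k+hf_k(x_k,u_k),\tag{1}$$

*where $x_0$ is fixed and $u_k=(u_{1,k},\dots,u_{N,k})$.*

Here $0<h\le1$, and $Th$ is the time horizon. The choice $h=1$ gives a general discrete-time game. Write $z_k=(x_k,u_k)$ and $z=(z_0,\dots,z_{T-1},x_T)$. Dropping the player index means stacking the players, so the Jacobian $Dc_k$ has one row per player. The largest absolute entry of an array is $\|\cdot\|_\infty$. As in [1], $\mathcal J(u)$ stacks the gradients $\partial J_n/\partial u_{n,:}$, so it vanishes at an open-loop equilibrium.

Feedback policies $u_k=\pi_k(x_k)$ determine

$$V_T=g,\qquad Q_k(x,u)=hc_k(x,u)+V_{k+1}(x+hf_k(x,u)),\qquad V_k(x)=Q_k(x,\pi_k(x)).\tag{2}$$

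Fix a reference trajectory $z^\star$ that obeys the dynamics.

**Problem 2 (Local feedback Nash equilibrium of radius $r$).** *Find policies on open sets $U_k\supset\{x:\|x-x_k^\star\|_\infty\le r\}$ with the following property. For each $x\in U_k$, if one player $n$ changes its part of $\pi_k(x)$ by at most $r$ in each entry, then the next state lies in $U_{k+1}$ and $Q_{n,k}$ does not decrease.*

By backward induction, no sequence of such deviations helps a player in any subgame.

Fix costate matrices $\Omega_0,\dots,\Omega_T$, with one row per player and one column per state coordinate. Along $z^\star$, set

$$\ell_k=Dc_k+\Omega_{k+1}Df_k+\begin{bmatrix}h^{-1}(\Omega_{k+1}-\Omega_k)&0\end{bmatrix},\qquad \ell_T=Dg-\Omega_T,\qquad \epsilon=\max_k\|\ell_k\|_\infty.\tag{3}$$

Any bounded costates are allowed. The usual choice is the open-loop adjoint, which cancels $\ell_T$ and the state columns of each $\ell_k$. If $z^\star$ is an open-loop equilibrium, this choice gives the *largest pairwise externality*

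$$\epsilon=\max_{k,\ j\ne n}\ h^{-1}\left\|\partial J_n/\partial u_{j,k}\right\|_\infty .$$

We need two norms. For an array $t$, let $[t]$ be the largest sum of absolute entries obtained by fixing one index at one value and summing over all the others. For a vector this is $\|t\|_\infty$. For a matrix it is the largest row or column sum, which dominates the spectral norm.

A *gradient array* $t_{nj,I}$ has a player index $n$, a coordinate index $j$, and a possibly empty list $I$ of further indices. Define

$$\langle t\rangle=\sup\Big\{[t^X]:X\ge0\text{ entrywise},\ [X]\le1\Big\},\qquad t^X_{n,I}=\sum_j|t_{nj,I}|\,X_{nj}.$$

If $I$ is empty, then $\langle t\rangle=\|t\|_\infty$. For example, the $N\times N$ matrix with all entries $1/N$ has $[t]=1$ but $\langle t\rangle=1/N$. When $j$ ranges over input coordinates, define $(\operatorname{own}t)_{j,I}=t_{n(j)j,I}$, where $n(j)$ is the player who controls coordinate $j$.

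For a power series $\phi(z)=\sum_s\phi^{(s)}(z,\dots,z)$ with symmetric coefficients, put $[\phi]_r=\sum_s[\phi^{(s)}]r^s$. Define $\langle\phi\rangle_r$ in the same way. One constant $M\ge1$ is used for all the hypotheses.

**Assumption 1 (Analyticity and bounded total interaction).** *Each player has at most $M$ inputs per stage, and $\|\Omega_k\|_\infty\le M$. Within distance $1/M$ of $z^\star$ the data equal their Taylor series, and*

$$[Df_k]_{1/M},\quad [Dc_k]_{1/M},\quad [Dg]_{1/M}\ \le M.$$

This bounds the total weight of the terms in which any one player or coordinate takes part. No symmetry or sparsity is required. The following rules are proved in Appendix A.

**Lemma 1.** *For matrix products and compositions of series,*

$$[\phi\psi]_r\le[\phi]_r[\psi]_r,\quad \langle\Lambda\psi\rangle_r\le\langle\Lambda\rangle_r[\psi]_r,\quad [\phi\circ\psi]_r\le[\phi]_{[\psi]_r},\quad [D\phi]_r=\tfrac{d}{dr}[\phi]_r .$$

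*The last two rules also hold with $\phi$ measured in $\langle\cdot\rangle$. Furthermore, $\langle t\rangle\le[t]$ and $[\operatorname{own}t]\le M\langle t\rangle$. All of these remain true when the arrays carry further indices.*

## III. DIFFERENTIAL DYNAMIC PROGRAMMING ALGORITHM

Subsection III-A recalls the algorithm of [1]. Subsection III-B writes it and the exact Bellman recursion in a common form.

### A. Algorithm Overview

Let $\operatorname{lin}$ and $\operatorname{quad}$ denote the Taylor polynomials of degrees one and two at a nominal trajectory $\bar z$.

**Algorithm 1 (One DDP step).**

1. *Backward pass.* Set $\tilde V_T=\operatorname{quad}g$. For $k=T-1,\dots,0$, form $\tilde Q_k=\operatorname{quad}\big(hc_k+\tilde V_{k+1}(x+hf_k)\big)$. Solve this static quadratic game for an affine policy $\tilde\pi_k$, and set $\tilde V_k(x)=\tilde Q_k(x,\tilde\pi_k(x))$.
2. *Forward pass.* Run the true dynamics from $x_0$ under $\tilde\pi$. Call the resulting trajectory $\mathcal D(\bar z)$.

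The step makes sense whether or not $\bar z$ obeys the dynamics.

### B. Implementation Details

Translate coordinates so that $z^\star=0$ and $f_k(0)=0$. Then replace $c_k$ by $c_k+\Omega_{k+1}f_k+h^{-1}(\Omega_{k+1}-\Omega_k)x$, and replace $g$ by $g-\Omega_Tx$. This subtracts $\Omega_kx$ from $V_k,Q_k,\tilde V_k$ and $\tilde Q_k$, so it changes neither the equilibria nor the algorithm. From now on $G_k=Dc_k$ and $\Lambda_T=Dg$ refer to the new costs. Their constant terms are $\ell_k$ and $\ell_T$.

Put $\Lambda_k=DV_k$. Differentiating (2) and imposing each player's first-order condition gives

$$y=x+hf_k(z),\qquad E=\begin{bmatrix}E^x&E^u\end{bmatrix}=G_k(z)+\Lambda_{k+1}(y)\,Df_k(z),\tag{4a}$$

$$\operatorname{own}E^u=0,\tag{4b}$$

$$\Lambda_k(x)=\Lambda_{k+1}(y)+h\big(E^x+E^u\,D\pi_k(x)\big),\tag{4c}$$

where (4b) and (4c) are evaluated at $u=\pi_k(x)$. Here $hE^u=\partial Q_k/\partial u$. With one player, (4b) removes the term $E^uD\pi_k$. In a game this term remains, and it makes $\Lambda_k$ depend on $D\Lambda_{k+1}$.

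We regard (4) as a recursion for arbitrary data $(f_k,G_k,\Lambda_T)$. By the chain rule, the DDP backward pass is this recursion with the affine data

$$\tilde f_k=\operatorname{lin}f_k,\qquad \tilde G_k=\operatorname{lin}G_k+\tilde\Lambda_{k+1}(\bar y_k)\,D^2f_k(\bar z_k)(z-\bar z_k),\qquad \tilde\Lambda_T=\operatorname{lin}\Lambda_T,\tag{5}$$

where $\bar y_k=\bar x_k+hf_k(\bar z_k)$.

The remaining hypotheses concern a linear *model* of the data. Let $f_k^0=A_kx+B_ku$, $G_k^0$ and $\Lambda_T^0$ be the terms of degree one of $f_k$, $G_k$ and $\Lambda_T$ at the origin. For use in Theorem 2, we allow the coefficient arrays of $G_k^0$ and $\Lambda_T^0$ to be changed by at most $\delta$ in the norm $\langle\cdot\rangle$. Elsewhere one can take $\delta=0$.

For the model, (4) is a coupled Riccati recursion. Denote its solution by $\Lambda_k^0$, $E_k^0$ and $\pi_k^0(x)=K_kx$. The matrix that it inverts and its closed-loop matrix are

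$$F_kv=\operatorname{own}E_k^{0,u}(0,v),\qquad \Phi_k=I+h(A_k+B_kK_k).$$

**Assumption 2 (Uniform solvability).** *Each $F_k$ is invertible, $[F_k^{-1}]\le M$, and $[K_k]\le M$. Also $v^\top F_kv\ge\|v\|_2^2/M$ whenever $v$ is supported on one player's inputs.*

Long horizons need one more hypothesis. Adding a constant matrix $W$ to $\Lambda_{k+1}^0$ changes $\Lambda_k^0$ by

$$\mathcal L_kW=W\Phi_k-h\,\mathcal N_kF_k^{-1}\operatorname{own}(WB_k),\qquad \mathcal N_kv=\Lambda_{k+1}^0(B_kv)+E_k^{0,x}(0,v)+E_k^{0,u}(0,v)K_k.\tag{6}$$

Let $\mathcal L_k$ act on the first two indices of a gradient array. Write $\Phi_{l,k}=\Phi_{l-1}\cdots\Phi_k$ and $\mathcal L_{k,l}=\mathcal L_k\cdots\mathcal L_{l-1}$.

**Assumption 3 (Stability of both passes).** *For $k\le l$ and every gradient array $t$,*

$$[\Phi_{l,k}]\le Me^{-(l-k)h/M},\qquad \langle\mathcal L_{k,l}t\rangle\le Me^{-(l-k)h/M}\langle t\rangle .$$

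Finally, let $\kappa=\max_k\langle E_k^{0,u}(x,K_kx)\rangle_1$. This is the rate at which the externalities vary with the state.

## IV. CONVERGENCE

The main result is the following.

**Theorem 1.** *There are positive constants $\epsilon_0,r,C$, depending only on $M$, with the following property. Suppose that Assumptions 1 and 2 hold, that $\epsilon,\delta\le\epsilon_0$, and that either*

*(a) $Th\le M$, or*

*(b) Assumption 3 holds and $\kappa\le\epsilon_0$.*

*Then:*

1. *The game has an analytic local feedback Nash equilibrium of radius $r$. Its trajectory satisfies $\|z^F-z^\star\|_\infty\le C\epsilon$.*

2. *The DDP step is well defined on the ball $\|\bar z-z^\star\|_\infty\le r$, and*
$$\|\mathcal D(\bar z)-z^F\|_\infty\le C\big(\|\bar z-z^F\|_\infty^2+\epsilon^2\big).$$

3. *DDP has exactly one fixed point $z^D$ in this ball and converges to it from every point of the ball. With $e=\|\bar z-z^D\|_\infty$,*
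$$\|z^D-z^F\|_\infty\le C\epsilon^2,\qquad \|\mathcal D(\bar z)-z^D\|_\infty\le C(e+\epsilon)e.$$

4. *For each $p\ge1$, one backward and one forward pass with polynomials of degree $p$ give $z^F$ within $(C\epsilon)^{p+1}$. These passes use derivatives of the data at $z^\star$ of order at most $p+1$.*

The second theorem verifies these hypotheses for large populations, without assuming that the aggregate coupling is weak. Let each player have a private state $x_n$, and write $z_n=(x_n,u_n)$. Suppose that the dynamics $f_{n,k}$ of $x_n$ depend only on $z_n$, that

$$c_{n,k}(z)=\chi_{n,k}\Big(z_n,\ \frac1{N-1}\sum_{j\ne n}\phi_{nj,k}(z_n,z_j)\Big),\tag{7}$$

and that $g_n$ has the same form in the states.

**Theorem 2.** *In such a game let $\mathcal J(u^\star)=0$, and assume the following.*

- *The functions $f_{n,k},\chi_{n,k},\phi_{nj,k}$, including the terminal ones, have at most $M$ arguments and components. They are holomorphic and bounded by $M$ within distance $1/M$ of their arguments along $z^\star$.*
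- *The linearized private dynamics have transition matrices of norm at most $Me^{-(l-k)h/M}$ from stage $k$ to stage $l$.*
- *The matrix $\mathcal G=h^{-1}\partial\mathcal J(u^\star)/\partial u$ satisfies $v^\top\mathcal Gv\ge\|v\|_2^2/M$.*

*Then for $N\ge N_0(M)$, the conclusions of Theorem 1 hold with $\epsilon$ replaced by $1/N$ and with constants depending only on $M$. In particular, for every $T$ and $h$,*

$$\|z^\star-z^F\|_\infty\le C/N,\qquad \|z^D-z^F\|_\infty\le C/N^2 .$$

On a bounded horizon, the second hypothesis is automatic after enlarging $M$. Theorem 2 is proved in Appendix C.

To prove Theorem 1, we treat the externalities and the nominal trajectory as complex parameters. Subsection IV-A bounds both recursions on a parameter domain of fixed size. Subsection IV-B shows that they agree to first order at its center. Subsection IV-C then applies the Schwarz lemma. Throughout, $C$ denotes constants that depend only on $M$.

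### A. Solution of the Exact Recursion

The next lemma contains the main estimate. It is proved in Appendix B.

**Lemma 2.** *Let Assumptions 1 and 2 hold with $\delta\le1$. Assume either (a), or Assumption 3 with $\kappa$ sufficiently small in terms of $M$. There are $\sigma,\gamma>0$ depending only on $M$, and open convex sets $\mathcal X_k$ of complex states containing $\{\|x\|_\infty\le\sigma\}$, with the following property. Consider any $\rho>0$ and any data such that*

$$[f_k-f_k^0]_\rho,\quad \langle G_k-G_k^0\rangle_\rho,\quad \langle\Lambda_T-\Lambda_T^0\rangle_\rho\ \le\gamma\rho.\tag{8}$$

*Put $\mathcal Z_k=\{(x,u):x\in\rho\mathcal X_k,\ \|u-K_kx\|_\infty\le2\sigma\rho\}$. Then:*

1. *On $\mathcal Z_k$ we have $\|z\|_\infty\le\rho$ and $x+hf_k(z)\in\rho\mathcal X_{k+1}$.*
2. *Recursion (4) has a holomorphic solution on the sets $\rho\mathcal X_k$, with $\|\pi_k(x)-K_kx\|_\infty\le\sigma\rho$ and $\|\Lambda_k(x)\|_\infty\le C\rho$.*
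3. *On $\mathcal Z_k$ we have $[\partial_u\operatorname{own}E^u-F_k]\le1/(2M)$.*

*The solution is real for real data, and it is holomorphic in any parameters in which the data are holomorphic. The data at stage $k$ may depend on $\Lambda_{k+1}$, provided that (8) holds whenever $\Lambda_{k+1}$ obeys the bound in part 2.*

By part 3 and Assumption 2, equation (4b) has an invertible Jacobian and only one solution in $\mathcal Z_k$ for each $x$.

### B. Closeness Lemma

Each stage normally loses one order of a Taylor expansion. This loss disappears when the externalities are among the expansion variables.

**Lemma 3.** *Let two families of data as in Lemma 2 depend holomorphically on a parameter $w$. Suppose that their functions $f_k,G_k,\Lambda_{k+1}$ vanish at $(z,w)=0$ and agree through total degree $p\ge1$ in $(z,w)$. Then their functions $\pi_k,\Lambda_k$ vanish at $(x,w)=0$ and agree through total degree $p$.*

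*Proof.* The two Jacobians $Df_k$ agree through degree $p-1$. In (4a) they multiply $\Lambda_{k+1}(y)$, which vanishes at the origin. Hence the two functions $E$ vanish at the origin and agree through degree $p$. By uniqueness in (4b), both policies vanish at the origin. By the implicit function theorem they agree through degree $p$. Their Jacobians agree through degree $p-1$, and in (4c) these multiply $E^u$, which vanishes at the origin. This proves the claim for $\Lambda_k$. ∎

### C. Proof of Theorem 1

Replace the constant terms $\ell=(\ell_0,\dots,\ell_T)$ by complex parameters. Let $w=(\ell,\bar z)$ range over the polydisc $\|w\|_\infty<\rho_1$.

*Both recursions are bounded.* Take $\rho\le1/(2M)$. By Assumption 1 and Lemma 1, the terms of degree at least two in $f_k,G_k,\Lambda_T$ have norm at most $C\rho^2$ at radius $\rho$. The same holds for their linearizations at any $\bar z$ with $\|\bar z\|_\infty\le\rho$. If $\rho_1/\rho$ is small, then $\bar y_k\in\rho\mathcal X_{k+1}$. The bound $\|\tilde\Lambda_{k+1}(\bar y_k)\|_\infty\le C\rho$ then shows that the extra term in (5) also has norm at most $C\rho^2$.

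For both the exact data and the DDP data, the left sides of (8) are therefore at most $\rho_1+\delta\rho+C\rho^2$. Choose $\rho$ with $C\rho\le\gamma/3$, then choose $\rho_1\le\gamma\rho/3$ small enough, and require $\delta\le\gamma/3$. Lemma 2 now applies to both families on the whole polydisc.

Under the true dynamics, either family of policies keeps the trajectory in the sets $\mathcal Z_k$. The trajectories $z^F(\ell)$ and $\mathcal D(\ell,\bar z)$ are thus holomorphic in $w$ and bounded by $1$.

*The exact solution is an equilibrium.* Take the actual value of $\ell$, and define $V_k$ by (2). Then $DV_k=\Lambda_k$ by induction. Equation (4b) says that $Q_{n,k}$ is stationary in $u_n$ at $\pi_k(x)$. By Lemma 2(3) and Assumption 2, its Hessian in $u_n$ is at least $hI/(2M)$ on the real points of $\mathcal Z_k$. Deviations of size at most $\sigma\rho$ stay in $\mathcal Z_k$. Together with Lemma 2(1), this solves Problem 2 for every $r\le\sigma\rho$.

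*The trajectories agree to first order.* A function differs from its linearization by terms of degree at least two in $z-\bar z$. If $\tilde\Lambda_{k+1}$ vanishes at $(x,w)=0$, the extra term in (5) also has degree at least two in $(z,w)$. So Lemma 3 with $p=1$ applies successively at $k=T-1,\dots,0$. Both forward passes use the true dynamics. Hence both trajectories vanish at $w=0$ and have the same derivative there.

Apply the Schwarz lemma to each entry, along complex lines through $w=0$. At the actual value of $\ell$ this gives

$$\|z^F\|_\infty\le\epsilon/\rho_1,\qquad \|\mathcal D(\bar z)-z^F\|_\infty\le2\rho_1^{-2}\big(\epsilon+\|\bar z\|_\infty\big)^2.\tag{9}$$

Parts 1 and 2 follow.

*Convergence.* Inequality (9) holds for complex $\bar z$, and $z^F$ does not depend on $\bar z$. Let $s>0$ with $2s+\epsilon<\rho_1$. Cauchy's estimate on discs of radius $s+\epsilon$ shows that $\mathcal D$ has Lipschitz constant at most $8\rho_1^{-2}(s+\epsilon)$ on the ball $\|\bar z\|_\infty\le s$. Also $\|\mathcal D(0)\|_\infty\le C\epsilon$.

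Choose $r$, and then $\epsilon_0$, so that $\mathcal D$ maps the real ball of radius $r$ into itself with Lipschitz constant at most $1/2$. Its fixed point satisfies $\|z^D\|_\infty\le2\|\mathcal D(0)\|_\infty\le C\epsilon$. Substituting $z^D$ in (9) gives the first bound of part 3. Taking $s=\max(\|\bar z\|_\infty,\|z^D\|_\infty)$ gives the second.

*Higher order.* Consider $z^F(\theta\ell)$ as a function of one complex variable $\theta$. By Cauchy's estimate, its coefficient of degree $s$ is at most $(\epsilon/\rho_1)^s$. If $\epsilon\le\rho_1/2$, its Taylor polynomial of degree $p$ therefore has error at most $2(\epsilon/\rho_1)^{p+1}$ at $\theta=1$. The proof of Lemma 3 shows that this polynomial is obtained by running (4) and the dynamics while discarding all terms of total degree above $p$ in $(x,\theta)$. This proves part 4. ∎

**Remark 1.** In single-agent, common-cost and two-player zero-sum problems, all rows of $E$ agree up to sign, so (4b) forces $E^u=0$. At an open-loop equilibrium with its adjoint, $\epsilon=\kappa=0$. Part 3 then gives quadratic convergence to an exact equilibrium. Symmetry of the Hessians gives $(\mathcal N_kv)x=E_k^{0,u}(x,K_kx)v=0$, so Assumption 3 reduces to closed-loop stability.

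**Remark 2.** The theorem can also be applied after DDP has converged. Take $z^\star$ to be the fixed point and $\Omega_k=D\tilde V_k(x_k^\star)$ in the original coordinates. Then $F_k$ and $K_k$ are the matrices of the last backward pass, and $\epsilon\le Mh^{-1}\max_k\|\partial\tilde Q_k/\partial u\|_\infty$ along $z^\star$.

## V. EXAMPLES

### A. The Orders Are Sharp

Let $h=1$, $T=3$, $x_0=0$ and $x_{n,k+1}=u_{n,k}\in\mathbb R$. Write $(a_n,b_n,d_n)$ for the three inputs of player $n$. Put $\nu=1/(N-1)$ and $\operatorname{av}_n(v)=\nu\sum_{j\ne n}v_j$. With squares taken entrywise, let

$$J_n=\Big(\tfrac12a_n^2-\nu a_n\Big)+\Big(\tfrac12\big(b_n-\operatorname{av}_n a\big)^2+\operatorname{av}_n b\Big)+\Big(\tfrac12\big(d_n-\tfrac12\operatorname{av}_n b^2\big)^2+\operatorname{av}_n d\Big).$$

*Open-loop equilibrium.* It is $a_n=b_n=\nu$ and $d_n=\nu^2/2$. It is strict, and $v^\top\mathcal Gv\ge\|v\|_2^2/4$. Theorem 2 applies with $M$ independent of $N$, and the largest pairwise externality is $\nu$.

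*Feedback equilibrium.* The last stage gives $d_n=\frac12\operatorname{av}_nb^2$ and $V_{n,2}=\frac\nu2b_n^2+\frac{1-\nu}2\operatorname{av}_nb^2$. The middle stage then gives $b_n=\operatorname{av}_n(a)/(1+\nu)$. The first-stage condition is

$$a_n-\nu+\frac{\nu}{1+\nu}\big(1+(1-\nu)\operatorname{av}_nb\big)=0,$$

whose unique solution is $a_n=\nu^2(1+\nu)/(1+3\nu)$.

*DDP.* At the zero trajectory the backward pass gives $\tilde V_2=0$, then $b_n=\operatorname{av}_na$, and then $a_n=0$. So zero is a fixed point. Near zero, take a symmetric nominal trajectory with middle input $\bar b$. To first order, the same computation gives $a_n=-\nu(1-\nu)\bar b$ and $b_n=-\nu(2-\nu)\bar b$. The derivative of $\mathcal D$ at the fixed point thus has the eigenvalue $-\nu(2-\nu)$.

*Iterative linear-quadratic method.* Add a state $s_n=b_n^2/2$ at the last stage. Add $b_n^2/2$ to the middle cost and $-s_n$ to the last cost. This changes neither the game nor the inputs computed by DDP. Omitting the second derivatives of the dynamics, however, halves the gain at the middle stage. The fixed point then satisfies $(1+\nu)b_n=\operatorname{av}_na$ and $a_n-\nu+\frac\nu2(1+(1-\nu)\operatorname{av}_nb)=0$.

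| Solution | First input | Error in the first input |
|---|---|---|
| Feedback equilibrium | $\nu^2(1+\nu)/(1+3\nu)$ | $0$ |
| DDP limit | $0$ | $\Theta(N^{-2})$ |
| Iterative linear-quadratic fixed point | $\nu/2+O(\nu^2)$ | $\Theta(N^{-1})$ |
| Open-loop equilibrium | $\nu$ | $\Theta(N^{-1})$ |

So the orders in $\epsilon$ in parts 1 and 3 of Theorem 1 are attained. For large $N$, DDP started at the strict, nondegenerate open-loop equilibrium leaves it and converges to zero. This contradicts [1, Theorem 1].

### B. Finitely Many Derivatives Do Not Suffice

Fix $\epsilon,r>0$ and $T\ge3$, and let $h=1/T$. Take two players, a scalar state, $x_0=0$, and

$$f=u_1+u_2,\qquad c_n=\tfrac12u_n^2+\epsilon u_{3-n},\qquad g_n(x)=a\,s^T\cos(x/s),\qquad a=2h^{-1}(h\epsilon)^{2-T}.$$

The zero trajectory has externality $\epsilon$. As $s\to0$, all derivatives of $g_n$ of order below $T$ tend uniformly to zero, and Assumption 2 holds with an absolute constant. We show that for small $s$ there is no local feedback equilibrium of radius $r$ with continuous policies.

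Suppose that both players have the value $V_{k+1}(x)=s^{k+1}\psi_{k+1}(x/s)$, with $\psi_{k+1}$ periodic. The first-order conditions give $u_1=u_2=-V_{k+1}'(y)$. With $\xi=x/s$ and $\eta=y/s$, we get $V_k(x)=s^k\psi_k(\xi)$, where

$$\xi=\eta+2hs^{k-1}\psi_{k+1}'(\eta),\qquad \psi_k(\xi)=s\psi_{k+1}(\eta)+\tfrac h2s^k\psi_{k+1}'(\eta)^2-h\epsilon\,\psi_{k+1}'(\eta).$$

For $k\ge2$, the first equation is a diffeomorphism that tends to the identity as $s\to0$. By induction the values $V_T,\dots,V_2$ are forced, and $\psi_2\to a(-h\epsilon)^{T-2}\cos^{(T-2)}$ with all derivatives. Hence $1+hV_2''<0$ somewhere in every period.

At stage 1, the first-order conditions give $y=x+O(s)$. Under a continuous policy on $[-r,r]$, the state $y$ covers a full period. It therefore reaches a point where each player's second-order condition fails. Since $T$ is arbitrary, no bound on a fixed number of derivatives can replace Assumption 1.

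## VI. CONCLUSION

For analytic games with bounded total interaction, a uniformly solvable Riccati recursion and small pairwise externalities, DDP converges locally. Its limit matches an exact local feedback equilibrium up to the square of the largest externality. On a bounded horizon the estimate is uniform in the numbers of players and stages. Under condition (b), and for the populations of Theorem 2, it is uniform in the horizon too.

The theorems give no guarantee when one player's input has a large marginal effect on another's cost. They also do not cover constraints, imperfect information or convergence from a distant initial trajectory.

## REFERENCES

[1] B. Di and A. Lamperski, "Differential dynamic programming for nonlinear dynamic games," arXiv:1809.08302, 2018.

[2] B. Di and A. Lamperski, "Newton's method and differential dynamic programming for unconstrained nonlinear dynamic games," arXiv:1906.09097, 2019.

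[3] D. M. Murray and S. J. Yakowitz, "Differential dynamic programming and Newton's method for discrete optimal control problems," *J. Optim. Theory Appl.*, vol. 43, 1984.

[4] A. W. Starr and Y. C. Ho, "Further properties of nonzero-sum differential games," *J. Optim. Theory Appl.*, vol. 3, 1969.

[5] D. Fridovich-Keil, E. Ratner, L. Peters, A. D. Dragan and C. J. Tomlin, "Efficient iterative linear-quadratic approximations for nonlinear multi-player general-sum differential games," arXiv:1909.04694, 2019.

[6] F. Laine, D. Fridovich-Keil, C.-Y. Chiu and C. Tomlin, "The computation of approximate generalized feedback Nash equilibria," arXiv:2101.02900, 2021.

[7] J. Li, S. Sojoudi, C. Tomlin and D. Fridovich-Keil, "The computation of approximate feedback Stackelberg equilibria in multi-player nonlinear constrained dynamic games," arXiv:2401.15745, 2024.

[8] H. Khan et al., "Efficiently solving mixed-hierarchy games with quasi-policy approximations," arXiv:2602.01568, 2026.

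[9] D. Fudenberg and D. K. Levine, "Open-loop and closed-loop equilibria in dynamic games with many players," *J. Econ. Theory*, vol. 44, 1988.

[10] P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton University Press, 2019.

[11] M. Cirant, J. Jackson and D. F. Redaelli, "A non-asymptotic approach to monotone stochastic differential games with many players," arXiv:2505.01526, 2025.

[12] A. Bressan and W. Shen, "Semi-cooperative strategies for differential games," *Int. J. Game Theory*, vol. 32, 2004.

[13] L. Nirenberg, "An abstract form of the nonlinear Cauchy–Kowalewski theorem," *J. Differential Geom.*, vol. 6, 1972.

[14] J. Feldman, H. Knörrer and E. Trubowitz, *Fermionic Functional Integrals and the Renormalization Group*. American Mathematical Society, 2002.

[15] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, 1973.

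## APPENDIX: PROOFS

### A. Proof of Lemma 1

Contract arrays $t$ and $t'$ along one pair of indices, leaving at least one index free. Fix a free index, say one of $t$. For each value of the contracted index, the sum over the other indices of $t'$ is at most $[t']$. The remaining sum is at most $[t]$. So the contraction has norm at most $[t][t']$. Applying this to $t^X$ and $|t'|$ gives the bound $\langle t\rangle[t']$ when an index in the list $I$ of a gradient array is contracted.

Next consider the matrix product $(tt')_{nj,IJ}=\sum_lt_{nl,I}t'_{lj,J}$. For an admissible $X$, put $Y_{nl,J}=\sum_j|t'_{lj,J}|X_{nj}$. Then $[Y]\le[t']$ and

$$(tt')^X_{n,IJ}\le\sum_l|t_{nl,I}|\,Y_{nl,J}.$$

If the fixed index is $n$ or belongs to $I$, sum over $J$ first. The matrix $X'=\sum_JY_{\cdot\cdot,J}$ has $[X']\le[t']$, so the total is at most $\langle t\rangle[t']$. If the fixed index belongs to $J$, sum over $I$ first. Testing with a matrix that has a single unit entry shows that $\sum_I|t_{nl,I}|\le\langle t\rangle$, so the total is at most $\langle t\rangle[Y]$. Thus $\langle tt'\rangle\le\langle t\rangle[t']$.

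Symmetrizing in the variables increases neither norm. The coefficients of products and compositions are symmetrized sums of the contractions just considered, which proves those rules. Differentiation multiplies the coefficient of degree $s$ by $s$ and leaves its indices unchanged.

Entries of an admissible $X$ are at most $1$, so $\langle t\rangle\le[t]$. The bound on $\operatorname{own}t$ follows by taking $X_{nj}=1/M$ when player $n$ controls coordinate $j$, and $X_{nj}=0$ otherwise. ∎

### B. Proof of Lemma 2

Replacing each of $f,G,\Lambda,\pi$ by $\rho^{-1}$ times its value at $\rho z$ preserves (4) and the model. So assume $\rho=1$.

*Step 1: Bounds on the model.* In case (a), $[\Phi_k]\le1+Ch$ and $Th\le M$. In either case, summing the identity

$$\Lambda_k^0(x)=\Lambda_{k+1}^0(\Phi_kx)\Phi_k+h\,G_k^0(x,K_kx)\begin{bmatrix}I\\K_k\end{bmatrix}$$

gives $\langle\Lambda_k^0\rangle_1\le C$. Hence $\kappa\le C$, $\langle\mathcal N_kv\rangle\le C[v]$, and $\langle\mathcal L_kt\rangle\le(1+Ch)\langle t\rangle$. The bounds of Assumption 3 therefore hold in case (a) too, with prefactor $C$.

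Put $\lambda=e^{-h/M}$ and $\alpha=(1-e^{-1/M})/3$. Then $1/3<\lambda\le1-3\alpha h$.

*Step 2: Adapted norms.* A *state array* is an array whose first index is a state coordinate. For state arrays $\xi$ and gradient arrays $t$, define

$$[\xi]^{(k)}=\max_{k\le l\le T}\lambda^{k-l}[\Phi_{l,k}\xi],\qquad \langle t\rangle^{(k)}=\max_{0\le j\le k}\lambda^{j-k}\langle\mathcal L_{j,k}t\rangle .$$

Each lies between the original norm and $C$ times that norm. Moreover,

$$[\Phi_k\xi]^{(k+1)}\le\lambda[\xi]^{(k)},\qquad \langle\mathcal L_kt\rangle^{(k)}\le\lambda\langle t\rangle^{(k+1)}.\tag{10}$$

For a series $\phi$ in the state at stage $k$, set

$$\|\phi\|_{k,r}=\sum_sr^s\sup\Big\{\text{norm of }\phi^{(s)}(\xi_1,\dots,\xi_s):\ [\xi_i]^{(k)}\le1\Big\}.$$

Here the first index of each state array $\xi_i$ is contracted and its other indices remain free. We measure the values of the next state $y$ in $[\cdot]^{(k+1)}$, and those of $W_k=\Lambda_k-\Lambda_k^0$ in $\langle\cdot\rangle^{(k)}$. Other gradient arrays are measured in $\langle\cdot\rangle$, and everything else in $[\cdot]$.

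These are sums of multilinear operator norms, so the product and composition rules of Lemma 1 still hold. They bound the values of $\phi$ on $\{[x]^{(k)}\le r\}$, and they are at most $C$ times the original series norms. Taking one $\xi_i$ to be the identity matrix gives $\|D\phi\|_{k,r}\le C\frac d{dr}\|\phi\|_{k,r}$.

*Step 3: The induction hypothesis.* Let

$$r_k=(1+Lh)^{k-T}/(2M+4),\qquad \mathcal X_k=\{x:[x]^{(k)}<r_k\}.$$

The number $L\ge0$ is chosen below and is zero in case (b). In both cases the radii have a lower bound $r_*>0$ depending only on $M$ and $L$. We prove

$$\|W_k\|_{k,r_k}\le C_1\gamma\tag{11}$$

by backward induction. The constants $C$ below do not depend on $L$ or $C_1$. The number $\gamma$ is chosen last, and satisfies $C_1\gamma\le1$. Bound (11) holds at $k=T$ when $C_1\ge1$ is large enough.

Assume (11) at $k+1$. Drop the stage index from the data, and write $r=r_k$ and $\|\cdot\|=\|\cdot\|_{k,r}$. Put $f^1=f-f^0$ and $G^1=G-G^0$. Substitute $u=Kx+v$, where $v$ is a series with $\|v\|\le\mu r$ and $\mu\le1$. Then $\|z\|\le1/2$, so $f^1$, $G^1$ and their first two derivatives at $z$ have norm at most $C\gamma$.

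Since $y=\Phi x+h(Bv+f^1(z))$, (10) gives

$$\|y\|\le\lambda r+Ch(\mu r+\gamma)\le\hat r:=(1-2\alpha h)r,\tag{12}$$

once we fix $\mu$ with $C\mu\le\alpha/2$ and take $C\gamma\le\alpha r_*/2$. Define

$$a=\|W_{k+1}\|_{k+1,r_{k+1}},\qquad \hat a=\|W_{k+1}\|_{k+1,\hat r},\qquad b=\tfrac{d}{ds}\|W_{k+1}\|_{k+1,s}\Big|_{s=\hat r}.$$

A power series with nonnegative coefficients is convex. Therefore

$$\hat a+(L+2\alpha)\,h\,r\,b\le a.\tag{13}$$

In particular $hb\le a/(2\alpha r_*)$. The slack in (13) will absorb the lost derivative.

*Step 4: The stage game.* Expanding (4a) gives

$$E=E^0(z)+W_{k+1}(y)\begin{bmatrix}A&B\end{bmatrix}+E^1,$$

$$E^1=G^1(z)+h\Lambda_{k+1}^0(f^1(z))\begin{bmatrix}A&B\end{bmatrix}+\Lambda_{k+1}(y)Df^1(z),\qquad \|E^1\|\le C\gamma.$$

Since $\operatorname{own}E^{0,u}(x,Kx)=0$, equation (4b) becomes

$$Fv+R(x,v)=0,\qquad R=\operatorname{own}\big(W_{k+1}(y)B+E^{1,u}\big).$$

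We have $\|\partial_xy\|\le C$, $\|\partial_vy\|\le Ch$ and $\|DW_{k+1}(y)\|\le Cb$. Hence

$$\|R\|\le C(\gamma+a),\qquad \|\partial_xR\|\le C(\gamma+b),\qquad \|\partial_vR\|\le C(\gamma+hb)\le\frac1{2M},\tag{14}$$

where the last step holds for small $\gamma$ by (13).

For small $\gamma$, the map $v\mapsto-F^{-1}R(x,v)$ thus sends the complete ball $\|v\|\le\mu r$ into itself with Lipschitz constant $1/2$. Let $v$ be its fixed point and set $\pi_k=Kx+v$. Differentiating the fixed point equation gives $Dv=-(F+\partial_vR)^{-1}\partial_xR$. By (14) and the Neumann series,

$$\|v\|\le C(\gamma+a),\qquad \|Dv\|\le C(\gamma+b).\tag{15}$$

*Step 5: The update.* Subtract the model version of (4c) from (4c). Writing $O(h\gamma)$ for terms of norm at most $Ch\gamma$, we get

$$W_k=W_{k+1}(y)\Phi+h\,\mathcal Nv+hE^uDv+O(h\gamma).$$

Substituting $v=-F^{-1}\operatorname{own}(W_{k+1}(y)B+E^{1,u})$ and using (6) gives

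$$W_k=(\mathcal L_kW_{k+1})(y)+hE^uDv+O(h\gamma).$$

By (10) and (12), the first term has norm at most $\lambda\hat a$. The expansion of $E$ and (15) give $\|E^u\|\le C(\kappa r+\gamma+a)$. So, for a constant $C_2$,

$$\|W_k\|\le\lambda\hat a+C_2h\gamma+C_2h(\kappa r+\gamma+a)\,b.$$

In case (a), take $L=3C_2\kappa$. In case (b), take $L=0$ and require $3C_2\kappa\le\alpha$. In both cases take $\gamma$ so small that $3C_2(1+C_1)\gamma\le\alpha r_*$. Then $C_2(\kappa r+\gamma+a)\le\lambda(L+2\alpha)r$, and (13) yields

$$\|W_k\|\le\lambda a+C_2h\gamma\le(1-3\alpha h)C_1\gamma+C_2h\gamma .$$

This is at most $C_1\gamma$ if $C_1\ge C_2/(3\alpha)$. The induction is complete.

*Step 6: Conclusions.* Choose $\sigma\le\mu r_*/2$ so small that each $\mathcal X_k$ contains the closed ball of radius $\sigma$. Parts 1 and 3 follow from $\|z\|\le1/2$, (12) and (14), applied to constant $v$. Part 2 follows from (11) and (15) for small $\gamma$.

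The contraction iterates started at $v=0$ converge uniformly. They are real for real data and holomorphic in parameters, so the solution has the same properties. The data at stage $k$ were used only after $\Lambda_{k+1}$ had been bounded, which justifies the last statement of the lemma. ∎

### C. Proof of Theorem 2

We check the hypotheses of Theorem 1(b), with a larger $M$. Put $\omega_{nj}=\mathbf 1_{n=j}+1/N$, so that $\sum_i\omega_{ni}\omega_{ij}\le3\omega_{nj}$. The rate $\beta>0$ depends only on $M$ and may decrease from line to line. Call a gradient array *block diagonal* if row $n$ is supported on player $n$'s own coordinates.

*Step 1: The data.* Consider the map that stacks the averages in (7). Each Taylor coefficient is a sum, over pairs $(n,j)$, of $1/(N-1)$ times an array involving only those two players. A fixed index occurs in at most $2(N-1)$ pairs. Cauchy's estimates therefore bound the coefficient of degree $s$ by $C^{s+1}$ in the norm $[\cdot]$. The same holds for the stacked maps $f_k$ and $\chi_k$. The composition rule gives the series bounds of Assumption 1.

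Take $\Omega_k$ block diagonal, with row $n$ equal to player $n$'s open-loop costate for $x_n$. It is bounded because the private dynamics are stable. The diagonal blocks of $\ell_k$ vanish, and the others are derivatives of (7) with respect to another player's variables. Hence $\epsilon\le C/N$.

For the model, keep only the block diagonal parts of the linear terms of $G_k$ and $\Lambda_T$. A discarded block has $j\ne n$ and satisfies

$$\|\partial_{z_i}\partial_{z_j}c_n\|_\infty\le\frac CN\Big(\mathbf 1_{i=n}+\mathbf 1_{i=j}+\frac1N\Big).$$

Multiplying by an admissible $X$ and summing over $j$ gives a matrix whose row and column sums are at most $C/N$. Hence $\delta\le C/N$.

In this model $\Lambda_k^0$ and $E_k^0$ are block diagonal, by induction, because (4b) forces $E_k^{0,u}(x,K_kx)=0$. Thus $\kappa=0$, and (4) is the backward elimination of the linearized open-loop conditions.

Let $\mathcal G_k$ be the principal submatrix of $\mathcal G$ for stages $k,\dots,T-1$. Then $F_k$ is the Schur complement of $\mathcal G_{k+1}$ in $\mathcal G_k$. It follows that $v^\top F_kv\ge\|v\|_2^2/M$, and that $F_k^{-1}$ is the leading block of $\mathcal G_k^{-1}$.

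*Step 2: Decay of the inverse.* Stability of the private dynamics gives

$$\|\mathcal G_{(n,i),(j,l)}\|_\infty\le C\omega_{nj}\big(\mathbf 1_{i=l}+he^{-\beta|i-l|h}\big),\tag{16}$$

where $n,j$ are players and $i,l$ are stages. We claim that every $\mathcal G_k^{-1}$ obeys a bound of the same form.

Conjugating $\mathcal G$ by the weights $e^{\pm\beta'ih}$ changes it by $O(\beta')$ in spectral norm. For small $\beta'$, this preserves strong monotonicity and the form (16). It is therefore enough to prove the claim without the exponential factor, and then apply it to the two conjugated matrices.

Let $\mathcal G_Su=b$, where $\mathcal G_S$ is the principal submatrix for a set $S$ of stages. Write $u_n,b_n$ for the entries of player $n$, and suppose that $\|b_n\|_2\le\omega_{nj}$ for all $n$. The block of $\mathcal G_S$ for players $n,n'$ has spectral norm at most $C\omega_{nn'}$, and every principal submatrix has a bounded inverse.

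Using all the equations gives $\|u\|_2\le C$. The equations of the players other than $j$ then give $\|u_{-j}\|_2\le CN^{-1/2}$, so $\sum_n\|u_n\|_2\le C$. The equations of a single player $n\ne j$ now give $\|u_n\|_2\le C/N$. Thus

$$\|u_n\|_2\le C\omega_{nj}\quad\text{for all }n.\tag{17}$$

Let $u$ be a column of $\mathcal G_k^{-1}$ belonging to $(j,l)$. Apply (17) three times.

- With $S$ containing all stages from $k$ on, it gives $\|u_n\|_2\le C\omega_{nj}$.
- With stage $l$ removed from $S$, the right side has size $C\sqrt h\,\omega_{nj}$ by (16). So the entries of $u_n$ outside stage $l$ have Euclidean norm at most $C\sqrt h\,\omega_{nj}$.
- With $S=\{i\}$ and $i\ne l$, the right side has size $Ch\,\omega_{nj}$ by (16) and the Cauchy–Schwarz inequality. So $\|u_{n,i}\|_2\le Ch\,\omega_{nj}$.

This proves the claim.

A unit change in $x_{j,k}$ forces the linearized conditions of player $n$ at stage $i$ by at most $C\omega_{nj}e^{-\beta(i-k)h}$. Applying $\mathcal G_k^{-1}$ and then the stable private dynamics gives the block bounds

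$$\|(F_k^{-1})_{nj}\|_\infty,\ \|(K_k)_{nj}\|_\infty\le C\omega_{nj},\qquad \|(\Phi_{l,k})_{nj}\|_\infty\le C\omega_{nj}e^{-\beta(l-k)h}.\tag{18}$$

This proves Assumption 2 and the first half of Assumption 3.

*Step 3: Decay of $\mathcal L$.* Adding a block diagonal constant to $\Lambda_l^0$ is a jump in the players' own costates, and $\mathcal L_{k,l}$ keeps it block diagonal. A unit jump for player $j$ forces that player's condition at stage $i<l$ by at most $Ce^{-\beta(l-i)h}$. By Step 2, with $x_k=0$, the inputs and states of player $n$ at stage $i$ respond by at most $C\omega_{nj}e^{-\beta|l-i|h}$. The costate at stage $k$ then responds by at most $C\omega_{nj}e^{-\beta(l-k)h}$.

On block diagonal arrays, $\langle\cdot\rangle$ is uniformly equivalent to the norm $[\cdot]$ of the stacked diagonal blocks. So $\mathcal L_{k,l}$ decays exponentially on these arrays.

For a general gradient array $t$, split $\mathcal L_{k,l}t=W_k^d+W_k^o$ into its block diagonal and off-diagonal parts. Since $\operatorname{own}(W_{k+1}^oB_k)=0$, equation (6) gives

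$$W_k^o=W_{k+1}^o\Phi_k-hY_k,\qquad W_k^d=\mathcal L_kW_{k+1}^d+hY_k,\tag{19}$$

where $Y_k$ is the block diagonal part of $W_{k+1}^oB_kK_k$. In particular $\langle Y_k\rangle\le C\langle W_{k+1}^o\rangle$. Solving the first recursion gives

$$W_k^o=W_l^o\Phi_{l,k}-h\sum_{i=k}^{l-1}Y_i\Phi_{i,k}.$$

Take off-diagonal parts of both sides. Since $Y_i$ is block diagonal, only the off-diagonal blocks of $\Phi_{i,k}$ contribute to the sum. By (18),

$$\langle W_k^o\rangle\le Ce^{-\beta(l-k)h}\langle t\rangle+\frac{Ch}N\sum_{i=k}^{l-1}e^{-\beta(i-k)h}\langle W_{i+1}^o\rangle .$$

Let $m=\max_{k\le l}e^{\beta(l-k)h/2}\langle W_k^o\rangle$. The last inequality gives $m\le C\langle t\rangle+Cm/N$, so $m\le C\langle t\rangle$ for large $N$. Thus $W_k^o$ and $Y_k$ decay exponentially in $(l-k)h$. By (19) and the block diagonal case, so does $W_k^d$.

This proves Assumption 3. Since $\kappa=0$ and $\epsilon,\delta\le C/N$, Theorem 1(b) applies for all $N\ge N_0(M)$. ∎
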